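# Ranking Solutions by Inverse Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let **P** be the problem of minimizing $cx$ over a set $S\subseteq\{0,1\}^n$. The *inverse distance* of a feasible solution is the size of the smallest change in $c$ that makes it optimal. We ask whether a solver for **P** that accepts every linear cost function allows us to find the $k$ solutions of smallest inverse distance. For the $L_1$ norm, we show that every solution with optimality gap at most $g$ is the coordinatewise majority of $O(\log n)$ solutions with inverse distance at most $3g$. This yields a $(1+\varepsilon)$-approximate ranking with $n^{O(\varepsilon^{-2}\log k)}$ calls to the solver, up to a polynomial factor. When $k=\Theta(n)$, every constant approximation factor requires $n^{\Omega(\log k)}$ calls. For fixed $k\ge4$, an exact ranking can be found with $O(n^{k-1})$ calls and requires $\Omega(n^{k-2})$. Under every $L_p$ norm with $p>1$, approximating even the three best solutions within a small power of $n$ requires $2^{\Omega(n^{1/3})}$ calls. Under the $L_\infty$ norm, finding the three best $s$-$t$ cuts is NP-hard. In contrast, the $s$-$t$ paths of a network with positive costs can be ranked in polynomial time per path when changes are measured by their largest percentage.

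## 1. INTRODUCTION

The quality of a feasible solution is usually judged by comparing its cost with the optimal cost. Ahuja and Orlin [1998, 2001] suggested a second measure: the amount by which the cost coefficients must change before the solution becomes optimal. They showed that, under the $L_1$ and $L_\infty$ norms, this measure can be evaluated in polynomial time whenever the underlying problem is polynomially solvable for all linear costs. For the usual measure, more is true. By a theorem of Lawler [1972], the $k$ best solutions of such a 0-1 problem can be listed in polynomial time. This paper asks whether the same holds for the inverse measure.

We state the question as follows. Let $S\subseteq\{0,1\}^n$ with $n\ge2$, let $c$ be a rational cost vector, and let $\mathbf P(d)=\min\{dx:x\in S\}$. For $x\in S$, define

$$\mathrm{gap}(c,x)=cx-\min_{y\in S}cy,\qquad \mathrm{inv}_p(c,x)=\min\{\|d-c\|_p: x\text{ is optimal for }\mathbf P(d)\}.$$

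Let $\rho_1\le\rho_2\le\cdots$ be the inverse distances of all solutions under the chosen norm, and let $2\le k\le|S|$. An *$r$-approximate $k$-ranking* is a list of distinct solutions $x^1,\dots,x^k$ with $\mathrm{inv}_p(c,x^i)\le r\rho_i$ for each $i$. When $r=1$, we call it a *$k$-ranking*.

Figure 1 lists the closest earlier work. The number $\rho_2$ is the stability radius of an optimal solution, so the case $k=2$ belongs to stability analysis. For larger $k$, one might imitate Lawler's method, which repeatedly finds a best solution with some variables fixed. For the inverse measure this subproblem is the *partial inverse problem*, which is often NP-hard. We know of no earlier study of the complexity of ranking general 0-1 problems for $k\ge3$.

| Topic | References |
|---|---|
| Listing the $k$ cheapest solutions | Yen [1971], Lawler [1972] |
| Computing the $L_\infty$ stability radius of a 0-1 problem | Chakravarti and Wagelmans [1998] |
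| Hardness of partial inverse problems | Lai and Orlin [2003], Gassner [2010], Grüne et al. [2026] |
| Finding one solution of small relative inverse distance | Orlin, Schulz, and Sengupta [2008], Makarychev and Makarychev [2020] |

Figure 1. Related work.

Our results are the following. Running times count a call to the solver as one step and omit a factor polynomial in $n$, $k$, and the size of $c$.

1. Under the $L_1$ norm, for fixed $r>2$, every solution with gap at most $g$ is the majority of $O(\log n)$ solutions with inverse distance at most $rg$. This fails for $r<2$.

2. Under the $L_1$ norm, a $(1+\varepsilon)$-approximate ranking can be found in time $n^{O(\varepsilon^{-2}\log k)}$. For $r\ge3$, an $r$-approximate ranking can be found in time $n^{O(\log k/\log r)}$. When $k=\Theta(n)$, the latter exponent is optimal up to a constant factor among algorithms that access $S$ only through the solver.

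3. Under the $L_1$ norm, for fixed $k\ge4$, the number of calls needed for an exact ranking lies between $\Omega(n^{k-2})$ and $O(n^{k-1})$.

4. For each fixed $p>1$, an $n^{(1-1/p)/4}$-approximate 3-ranking requires $2^{\Omega(n^{1/3})}$ calls. Under the $L_\infty$ norm, finding a 3-ranking is NP-hard for the minimum cut problem with unit capacities.

5. For shortest paths with positive costs and the relative $L_\infty$ measure, a $k$-ranking can be found in polynomial time per path.

## 2. Applications of the Ranking Problem

We mention three settings in which the problem arises.

**Alternatives under Uncertain Costs**

Suppose that the true cost vector lies within distance $\theta$ of an estimate $c$. The solutions that may turn out to be optimal are exactly those with inverse distance at most $\theta$. A ranking lists them in the order in which they become relevant as $\theta$ grows.

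**Stability of a Short List**

The stability radius tells us how much error one solution can withstand. A planner may instead keep $k$ solutions and choose among them when the costs become known. If $|S|>k$, a $k$-ranking contains every optimal solution of $\mathbf P(d)$ whenever $\|d-c\|_p<\rho_{k+1}$. No other list of $k$ solutions achieves a larger radius.

**Alternative Routes**

The $k$ shortest paths in a road network often differ only by pointless local detours. Abraham et al. [2010] therefore require an alternative route to have *uniformly bounded stretch*, meaning that each of its subpaths is nearly shortest. The enumeration of alternative routes is also studied by Domnick [2024]. We show in Section 8 that ranking paths by this stretch is the same as ranking them by relative inverse distance.

## 3. Formulating the Ranking Problem

Let $J=\{1,\dots,n\}$. We identify 0-1 vectors with subsets of $J$, write $\Delta(x,y)=\{j:x_j\ne y_j\}$, and write $\delta(F)=\sum_{j\in F}\delta_j$.

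Given $\delta\ge0$, we *shift $c$ toward $x$ by $\delta$* by setting $d_j=c_j+(1-2x_j)\delta_j$. Then

$$dy-dx=cy-cx+\delta(\Delta(x,y))\quad\text{for all }y\in S.\tag{3.1}$$

Thus $x$ is optimal for $\mathbf P(d)$ if the right side is always nonnegative. Conversely, if $x$ is optimal for some vector $d$, then $\delta_j=|d_j-c_j|$ makes the right side nonnegative. We obtain a standard formulation (see, for example, Bérczi, Mendoza-Cadena, and Varga [2022]).

**Property 1.** *The number $\mathrm{inv}_p(c,x)$ is the minimum of $\|\delta\|_p$ subject to $\delta\ge0$ and*

$$\delta(\Delta(x,y))\ge cx-cy\quad\text{for all }y\in S.\tag{3.2}$$

Now let $p=1$. The constraint for an optimal $y$, and the feasible choice $\delta_j=\mathrm{gap}(c,x)$ for all $j$, show that

$$\mathrm{gap}(c,x)\le\mathrm{inv}_1(c,x)\le n\,\mathrm{gap}(c,x).\tag{3.3}$$

To obtain better lower bounds, assign weights $\lambda_y\ge0$ to the solutions. The *load* of $j$ is the total weight of the solutions $y$ with $j\in\Delta(x,y)$. Weak duality gives the next property.

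**Property 2.** *If every load is at most 1, then $\mathrm{inv}_1(c,x)\ge\sum_y\lambda_y(cx-cy)$.*

We use four known facts.

- One call, with large penalties added to the costs, finds a cheapest solution with prescribed values on given variables or shows that none exists.
- A list of $K$ cheapest solutions can be found with $O(nK)$ calls (Lawler [1972]). If $|S|<K$, the list is all of $S$.
- For a given $x$, the number $\mathrm{inv}_1(c,x)$ can be computed in polynomial time using the solver (Ahuja and Orlin [1998, Section 7]).
- A sum of $N$ independent random variables, each confined to an interval of length $\tau$, exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/(N\tau^2))$ (Hoeffding [1963]).

## 4. Comparing the Two Measures under the $L_1$ Norm

A solution with a small gap may have a large inverse distance. In this section we show that it can nevertheless be reconstructed from a few solutions of small inverse distance. The argument combines the minimax theorem with sampling, as in boosting (Freund [1995]). Its closest analogue is the majority-certificates lemma of Aaronson and Drucker [2014], where the voters are Boolean functions identified by a few of their values.

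Fix $r>2$, and let $q=q(r)$ be the least positive integer with

$$\left(2\sqrt{r-1}/r\right)^q<1/n.\tag{4.1}$$

Then $q=O(\log n)$ for fixed $r$, and $q\le1+O(\log n/\log r)$ uniformly for $r\ge3$. Let $x\in S$ have gap at most $g$, where $g>0$, and put

$$L=\{y\in S:\ \mathrm{inv}_1(c,y)\le rg,\text{ and either }y=x\text{ or }cy<cx\}.$$

Let $\sigma$ be a probability vector on $J$ with positive components. Shift $c$ toward $x$ by $rg\sigma$, and let $y$ be optimal for the resulting costs. Then $\mathrm{inv}_1(c,y)\le rg$, and (3.1) gives

$$rg\,\sigma(\Delta(x,y))\le cx-cy\le g.$$

The left side is positive unless $y=x$, so $y\in L$. Hence

$$\min_{y\in L}\sigma(\Delta(x,y))\le1/r.\tag{4.2}$$

By continuity, (4.2) holds for every probability vector $\sigma$. The minimax theorem now supplies a distribution on $L$ under which $\Pr(y_j\ne x_j)\le1/r$ for every $j$.

Draw $q$ solutions independently from this distribution, and let $Z_j$ count those that differ from $x$ in coordinate $j$. Markov's inequality applied to $(r-1)^{Z_j}$ gives

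$$\Pr(Z_j\ge q/2)\le\frac{(1+(r-2)/r)^q}{(r-1)^{q/2}}=\left(\frac{2\sqrt{r-1}}r\right)^q<\frac1n.$$

Some draw therefore has $Z_j<q/2$ for all $j$. When $g=0$, we may simply take $q$ copies of $x$. We have proved the following theorem.

**Theorem 1.** *Let $r>2$, and let $q$ be given by (4.1). Every $x\in S$ with gap at most $g$ is the coordinatewise strict majority of $q$ solutions, not necessarily distinct, with $L_1$ inverse distance at most $rg$. Each of them can be chosen equal to $x$ or strictly cheaper than $x$. In particular,*

$$|\{x\in S:\mathrm{gap}(c,x)\le g\}|\ \le\ |\{x\in S:\mathrm{inv}_1(c,x)\le rg\}|^{\,q}.\tag{4.3}$$

A list of cheapest solutions contains every solution that is strictly cheaper than one of its members. Each member is thus determined by a $q$-tuple of members of small inverse distance. Counting these tuples gives the form of Theorem 1 that our algorithms use.

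**Property 3.** *If a list of $k^q$ cheapest solutions has largest gap at most $g$, then at least $k$ of its members have $L_1$ inverse distance at most $rg$.*

**The Threshold 2**

Let $n=m+2$. Give cost 0 to the first $m$ variables and cost $-1$ to the last two, and put

$$y^0=(0,\dots,0;1,0),\qquad y^1=(1,\dots,1;0,1).\tag{4.4}$$

Let $S$ consist of $y^0$, $y^1$, and all vectors $x=(u;0,0)$. Each such $x$ has gap 1. Since $\Delta(x,y^0)$ and $\Delta(x,y^1)$ are disjoint, its inverse distance is at least 2. For $r<2$, inequality (4.3) would therefore need $q\ge n-2$. In Section 6 we show that the order $\log n/\log r$ of the exponent is also best possible.

## 5. Solving the Ranking Problem under the $L_1$ Norm

Each algorithm in this section generates a pool of solutions and selects $k$ of them.

**Approximation within a Factor $r$**

Let $r\ge3$. Compute a list $T$ of $k^{q(r)}$ cheapest solutions, sort it by inverse distance, and return the first $k$ members. If $T=S$, the result is exact. Otherwise, let $g$ be the largest gap in $T$ and fix $i\le k$.

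**Case 1.** $\rho_i<g$. By (3.3), every solution with inverse distance at most $\rho_i$ has gap less than $g$ and belongs to $T$.

**Case 2.** $\rho_i\ge g$. By Property 3, $T$ has $k$ members with inverse distance at most $rg\le r\rho_i$.

In both cases, the $i$th solution returned has inverse distance at most $r\rho_i$. The size of the list is at most $k\cdot n^{O(\log k/\log r)}$.

**Approximation within a Factor $1+\varepsilon$**

To reduce the error, we apply Property 3 at many cost vectors near $c$, so that the factor 3 multiplies only a small residual gap. We choose these vectors by the sampling method of Althöfer [1994] and Lipton and Young [1994].

Let $0<\varepsilon\le1$, $\eta=\varepsilon/7$, and $N=\lceil\ln k/(2\eta^2)\rceil$. For a radius $\theta>0$, let $D(\theta)$ consist of the vectors

$$d=c+\frac\theta N(v^1+\dots+v^N),\qquad v^1,\dots,v^N\in\{0,\pm e_1,\dots,\pm e_n\},\tag{5.1}$$

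where $e_j$ is the $j$th unit vector. There are at most $(2n+1)^N$ such vectors, and each satisfies $\|d-c\|_1\le\theta$. For each of them, compute a list $T(d)$ of $k^{q(3)}$ cheapest solutions under $d$. Let $y(d)$ be its first member, and let $U(\theta)$ be the union of the lists. We claim that at least one of the following holds:

(a) $U(\theta)$ contains every solution with inverse distance at most $\theta$.

(b) $U(\theta)$ contains $k$ solutions with inverse distance at most $(1+3\eta)\theta$.

Let $Y=\{y(d):d\in D(\theta)\}$. Its members have inverse distance at most $\theta$, so (b) holds if $|Y|\ge k$. Suppose that $|Y|<k$ and that (a) fails because of a solution $x$.

Take $\delta$ feasible in Property 1 with $\|\delta\|_1\le\theta$. Draw the vectors $v^l$ independently, each equal to $(1-2x_j)e_j$ with probability $\delta_j/\theta$ and to 0 with the remaining probability. The mean of the vector $d$ in (5.1) is the shift of $c$ toward $x$ by $\delta$. Hence $dx-dy$ has nonpositive mean for each $y\in Y$. Since $v^l(x-y)\in\{-1,0\}$, Hoeffding's inequality gives

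$$\Pr(dx-dy>\eta\theta)\le\exp(-2N\eta^2)\le1/k.$$

As $|Y|<k$, some $d\in D(\theta)$ satisfies $dx-dy\le\eta\theta$ for all $y\in Y$. Taking $y=y(d)$ shows that $\mathrm{gap}(d,x)\le\eta\theta$.

Because $x\notin T(d)$, this list has its full length, and all its gaps under $d$ are at most $\eta\theta$. Property 3, applied to $d$, gives $k$ members $y$ with $\mathrm{inv}_1(d,y)\le3\eta\theta$. By the triangle inequality they satisfy $\mathrm{inv}_1(c,y)\le(1+3\eta)\theta$. This proves the claim.

It remains to choose the radii. Let $g_1\le\dots\le g_k$ be the gaps of $k$ cheapest solutions under $c$. By (3.3), $g_i\le\rho_i\le ng_i$. Form a pool from these $k$ solutions and all sets $U(\theta)$ with

$$\theta=(1+\eta)^lg_i,\qquad g_i>0,\quad l=0,1,\dots,\lceil\log_{1+\eta}n\rceil.$$

If $g_i=0$, the pool contains $i$ solutions of inverse distance zero. Otherwise, one of the radii lies in $[\rho_i,(1+\eta)\rho_i]$. By the claim, the pool then contains $i$ solutions with inverse distance at most $(1+3\eta)(1+\eta)\rho_i\le(1+\varepsilon)\rho_i$. Sorting the pool by inverse distance establishes the following result.

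**Theorem 2.** *Given a solver for $\mathbf P(d)$ for all $d$, we can find under the $L_1$ norm a $(1+\varepsilon)$-approximate $k$-ranking in time $n^{O(\varepsilon^{-2}\log k)}$ for $0<\varepsilon\le1$, and an $r$-approximate $k$-ranking in time $n^{O(\log k/\log r)}$ for $r\ge3$. Both bounds omit a factor polynomial in $n$, $k$, and the size of $c$.*

**Exact Ranking**

For every way of fixing at most $k-1$ variables, put one cheapest consistent solution, if there is one, in the pool. This takes at most $(2n+1)^{k-1}$ calls.

Suppose that we have selected the first $i-1$ members of a ranking, where $1\le i\le k$, and let $X$ be their set. For $x\in S\setminus X$, let $f(x)$ be the minimum in Property 1 when only the constraints for $y\in X$ are kept. Let $\theta$ be the least value of $f$. Since $f(x)\le\mathrm{inv}_1(c,x)$, we have $\theta\le\rho_i$. Call $x$ *eligible* if it is a cheapest minimizer of $f$.

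We first show that any eligible $x$ can be selected next. Let $\delta$ attain $f(x)$, and let $d$ be the shift of $c$ toward $x$ by $\delta$. Suppose that an optimal solution $y$ of $\mathbf P(d)$ has $dy<dx$. Then $y\notin X$, and $cy<cx$ by (3.1). Also $f(y)\le\mathrm{inv}_1(c,y)\le\theta$, which contradicts eligibility. Hence $\mathrm{inv}_1(c,x)\le\theta\le\rho_i$.

We next show that the pool contains an eligible solution. Let $x$ be eligible, and let $X^+=\{y\in X:cy<cx\}$. Only the constraints for $X^+$ matter in $f(x)$, so there is a basic optimal $\delta$ with at most $|X^+|$ positive components. Its support meets $\Delta(x,y)$ for each $y\in X^+$. Add to this support one index from $\Delta(x,y)$ for each other $y\in X$. The resulting set $F$ has at most $i-1$ elements.

The pool contains a solution $z$ that agrees with $x$ on $F$ and has $cz\le cx$. It differs on $F$ from every member of $X$, and

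$$\delta(\Delta(z,y))=\delta(\Delta(x,y))\ge cx-cy\ge cz-cy\quad\text{for all }y\in X.$$

Thus $z$ is eligible. We can find such a solution by evaluating $f$ on the pool, which requires no further calls.

**Theorem 3.** *Under the $L_1$ norm, a $k$-ranking can be found with at most $(2n+1)^{k-1}$ calls. For fixed $k$, the remaining work is polynomial.*

## 6. Lower Bounds under the $L_1$ Norm

We now consider algorithms, possibly randomized, that access $S$ only through the solver and succeed with probability at least $1/2$. Our instances have the form $S=S_0\cup\{z\}$. Here $S_0$ and $c$ are known, and $z$ is an unknown member of a set $C$ of *candidates* disjoint from $S_0$.

Say that $d$ *exposes* $z$ if $dz<dy$ for all $y\in S_0$. The solver returns $z$ when it is exposed. Otherwise it returns an optimal member of $S_0$, chosen by a fixed rule.

Suppose that each $d$ exposes at most a fraction $\beta$ of $C$. Every candidate is exposed by some $d$, so $\beta\ge1/|C|$. Fix the random choices of an algorithm that makes at most $M$ calls, and follow its run on $S_0$ alone. Its run on $S_0\cup\{z\}$ is identical for all but a fraction $M\beta$ of the candidates. The output of this run is a feasible list containing $z$ for at most one $z$. The success probability for a uniformly random $z$ is therefore at most $(M+1)\beta$.

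There is a convenient way to bound $\beta$. If $z+z'=u+u'$ with $u,u'\in S_0$, then no $d$ exposes both $z$ and $z'$.

**Property 4.** *If every correct output contains $z$, then at least $1/(2\beta)-1$ calls are needed. If the sum of any two distinct candidates is a sum of two members of $S_0$, we may take $\beta=1/|C|$.*

Both constructions below have *groups* of $m$ variables of cost 0. They also have $k-1$ optimal solutions, each containing its own *private* variable of cost $-1$. The other members of $S_0$, called *decoys*, contain no private variable. The candidates are *transversals*, that is, sets consisting of one element from each group. Decoys and candidates all have gap 1.

**Approximate Ranking**

Given $r\ge1$, choose a prime $R$ with $8r<R\le16r$. Let $b\ge1$ be an integer and $m=R^b$. Take $4b$ groups $G_l$, each a copy of $\mathbb F_R^b$, and define the solutions as follows.

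*Optimal solutions.* Take any $a\in\mathbb F_R^b$ and any sequence $B=(B_1,\dots,B_{4b})$ of subsets of $\mathbb F_R$ of size at most 2, at least $b$ of which are empty. The solution $y(a,B)$ consists of its private variable and, for each $l$, the elements $v\in G_l$ with $a\cdot v\in B_l$.

*Decoys.* These are the sets that have at most two elements in each group and miss at least $b$ groups.

*Candidates.* Identify each group with the field $\mathbb F_m$, and fix $4b\le m$ distinct points of this field. Each polynomial of degree less than $2b$ defines a transversal by its values at these points. There are $m^{2b}$ candidates, and any two differ in at least $2b$ groups.

The number of sequences $B$ lies between $R^{3b}$ and $R^{8b}$. Hence $m^4\le k-1\le m^9$, and $n=4bm+k-1$ satisfies $k\le n\le2k$.

For a candidate $z$, put $\delta_j=1/b$ on its $4b$ elements and 0 elsewhere. Every $y(a,B)$ misses at least $b$ groups, so (3.2) holds and $\mathrm{inv}_1(c,z)\le4$.

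For a decoy $x$, let $B_l(a)=\{a\cdot v:v\in x\cap G_l\}$. Give weight $R/(2m)$ to each of the $m$ solutions $y(a,B(a))$. All of them contain $x$, so the elements of $x$ have load 0. An element $v\in G_l\setminus x$ belongs to $y(a,B(a))$ only if $a\cdot(v-v')=0$ for some $v'\in x\cap G_l$. This happens for at most $2m/R$ vectors $a$, so its load is at most 1. Private variables have load at most $R/(2m)$. Property 2 gives $\mathrm{inv}_1(c,x)\ge R/2>4r$. Consequently, every $r$-approximate $k$-ranking contains $z$.

Now let $z,z'$ be any two transversals that differ in at least $2b$ groups. In $b$ of these groups, move the element of $z'$ into $z$. In another $b$, move the element of $z$ into $z'$. The results are two decoys with sum $z+z'$. Property 4 shows that $m^{2b}/2-1$ calls are needed, where $m\ge(k-1)^{1/9}$ and $b\ge\log(k-1)/(9\log(16r))$.

There are at least $m^{3b}\ge(k-1)^{b/3}$ decoys. The set $S_0$ therefore also shows that the exponent in (4.3) must be $\Omega(\log n/\log r)$.

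**Exact Ranking**

Let $s=k-1\ge3$. Take $s$ groups, each labeled by the integers modulo $m\ge2$. The $l$th optimal solution is $G_l$ together with its private variable. The decoys are the sets that meet exactly $s-1$ groups. The candidates are the $m^{s-1}$ transversals whose labels sum to zero.

Putting $\delta_j=1/(s-1)$ on the elements of a candidate shows that its inverse distance is at most $s/(s-1)$. For a decoy $x$, give weight $1/(s-2)$ to the optimal solutions of the groups it meets. Elements of $x$ have load 1, and all other variables have load at most $1/(s-2)$. Its inverse distance is thus at least $(s-1)/(s-2)>s/(s-1)$, so every $k$-ranking contains $z$.

Two candidates differ in at least two groups. Moving one element in each direction, as above, turns them into two decoys. Property 4 applies again, and we have both parts of the next theorem.

**Theorem 4.** *Under the $L_1$ norm, the following hold for algorithms that access $S$ only through the solver.*

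*(a) For each $r\ge1$, there are infinitely many pairs $(n,k)$ with $k\le n\le2k$ for which an $r$-approximate $k$-ranking requires $n^{\Omega(\log k/\log(2r))}$ calls.*

*(b) For $k\ge4$, $m\ge2$, and $n=(k-1)(m+1)$, a $k$-ranking requires at least $m^{k-2}/2-1$ calls.*

**Explicitly Given Problems**

These constructions also give hardness for problems with an explicit description. Let the candidates encode truth assignments, and let $S$ consist of $S_0$ and the candidates that satisfy a given 3-SAT formula. The bounds on inverse distances remain valid, so the required ranking contains a candidate exactly when the formula is satisfiable.

In both constructions we can optimize over $S_0$ in polynomial time, by scanning the optimal solutions and treating the decoys group by group. To solve $\mathbf P(d)$, it remains to find the one exposed candidate, if it exists, and test it against the formula.

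In the second construction, take $m=2$ and read the assignment from the first $s-1$ labels. An exposed candidate must be the unique cheapest candidate, which is found by dynamic programming on parity.

In the first construction, if $z$ is exposed then so is a cheapest transversal $z^*$. The two must therefore agree in more than $2b$ groups. We find $z$ by interpolating $z^*$ on every set of $2b$ groups, and there are at most $2^{4b}\le m^2$ such sets. For a formula with $\nu$ variables, take $b=\lceil\sqrt\nu\,\rceil$. Read the coefficients of a polynomial as an integer below $R^{2b^2}$, and use its last $\nu$ bits as the assignment. For fixed $r$, we have $n=2^{O(\sqrt\nu)}$.

The exponential time hypothesis (Impagliazzo and Paturi [2001]) excludes a $2^{o(\nu)}$ algorithm for 3-SAT. We reach the following conclusion.

**Theorem 5.** *Under the $L_1$ norm, with $k\le n$ part of the input, $k$-ranking is NP-hard for some 0-1 problem that is polynomially solvable for all linear costs. For each fixed $r\ge1$, there is such a problem for which $r$-approximate ranking cannot be done in time $n^{o(\log n)}$, unless the exponential time hypothesis fails.*

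## 7. The Ranking Problem under the $L_p$ Norm for $p>1$

Fix $1<p\le\infty$, and let $\alpha=1-1/p$. We use the costs and the two optimal solutions of (4.4), with $m$ large and $a=\lceil m^{2/3}\rceil$. The decoys are the vectors $(u;0,0)$ with $|u|\le a$ or $|u|\ge m-a$. The candidates are those with $m/3\le|u|\le2m/3$, and there are at least $2^{m-1}$ of them.

For $x=(u;0,0)$, the constraints (3.2) require $\delta$ to sum to at least 1 on each of two disjoint sets, of sizes $|u|+1$ and $m-|u|+1$. The least $L_p$ norm of a vector with $N$ components summing to 1 is $N^{-\alpha}$. Decoys therefore have inverse distance at least $(a+1)^{-\alpha}$, while candidates have inverse distance at most $2(m/3)^{-\alpha}$. For large $m$ the ratio exceeds $n^{\alpha/4}$, so every $n^{\alpha/4}$-approximate 3-ranking contains the hidden candidate.

We bound $\beta$ by a concentration argument in the spirit of Svitkina and Fleischer [2011]. Given $d$, let $F$ consist of $a$ indices $j\le m$ with the largest values $|d_j|$, and let $\tau$ be the smallest of these values. Let $u^*$ minimize the cost on $F$. Extending $u^*$ to the first $m$ coordinates by all zeros, or by all ones, gives two decoys. An exposed candidate $z$ is cheaper than their average, so

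$$\sum_{j\in F:\ z_j\ne u^*_j}|d_j|\ +\sum_{j\le m,\ j\notin F}d_j\left(z_j-\tfrac12\right)<0.\tag{7.1}$$

This is impossible if $\tau=0$. Otherwise, let $z_1,\dots,z_m$ be independent fair bits and apply Hoeffding's inequality twice. The first sum has fewer than $a/4$ terms with probability at most $\exp(-a/8)$. The second sum is below $-\tau a/4$ with probability at most $\exp(-a^2/(8m))$. One of these events must occur for (7.1) to hold. We may thus take $\beta=4\exp(-m^{1/3}/8)$ in Property 4.

**Theorem 6.** *For each fixed $1<p\le\infty$, an algorithm that accesses $S$ only through the solver needs $2^{\Omega(n^{1/3})}$ calls to find an $n^{(1-1/p)/4}$-approximate 3-ranking under the $L_p$ norm.*

By Theorems 3 and 6, $L_1$ is the only $L_p$ norm for which polynomially many calls always suffice to find the three best solutions.

**The Minimum Cut Problem**

Under the $L_\infty$ norm, the third solution is hard to find even for a classical problem. Let $G=(V,E)$ be a connected graph with at least two nodes, with parallel edges allowed. Let $\mathrm{cut}(U)$ count the edges between $U$ and $V\setminus U$. Mohar [1989] showed that it is NP-hard to compute the *isoperimetric number*

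$$h=\min_{\emptyset\ne U\subsetneq V}\frac{\mathrm{cut}(U)}{\min\{|U|,|V\setminus U|\}}.\tag{7.2}$$

Join two new nodes $s$ and $t$ to every node of $V$, and give all edges capacity 1. The feasible solutions are the edge sets $x(U)$ of the cuts with source side $\{s\}\cup U$. The cost of $x(U)$ is $|V|+\mathrm{cut}(U)$, so the optimal solutions are $x(\emptyset)$ and $x(V)$.

Let $\theta=h/(h+2)$, and let $\emptyset\ne U\subsetneq V$. The cut $x(U)$ differs from $x(\emptyset)$ in $\mathrm{cut}(U)+2|U|$ edges, and from $x(V)$ in $\mathrm{cut}(U)+2|V\setminus U|$ edges. By Property 1,

$$\mathrm{inv}_\infty(c,x(U))\ge\frac{\mathrm{cut}(U)}{\mathrm{cut}(U)+2\min\{|U|,|V\setminus U|\}}\ge\theta.\tag{7.3}$$

The second inequality is tight exactly when $U$ attains (7.2).

Among the sets attaining (7.2), choose $U$ with $\mathrm{cut}(U)$ least. Shift $c$ toward $x(U)$ by $\theta$ in every coordinate. Then $x(U)$ is no more expensive than $x(\emptyset)$ or $x(V)$. Suppose that a cut $x(W)$, optimal for the new costs, is strictly cheaper than $x(U)$. Then $W\ne\emptyset,V$, and its inverse distance is at most $\theta$. By (7.3), $W$ attains (7.2). By (3.1), $\mathrm{cut}(W)<\mathrm{cut}(U)$, a contradiction. Hence $x(U)$ has inverse distance $\theta$, and the third member of any ranking attains (7.2).

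**Theorem 7.** *In the network above, $\rho_3=h/(h+2)$ under the $L_\infty$ norm. Finding a 3-ranking under this norm is NP-hard for the minimum $s$-$t$ cut problem with unit capacities and parallel edges.*

Since $\theta<1$, the perturbed capacities remain positive. Since all capacities are 1, the theorem also holds when changes are measured in percentages.

## 8. The Shortest Path Problem under the Relative $L_\infty$ Norm

We finally show that paths can be ranked efficiently under the percentage measure of Ahuja and Orlin [1998]. Consider a directed network with $n$ arcs, positive integer costs of total $\Gamma$, and distinct nodes $s$ and $t$. The *relative inverse distance* of a simple $s$-$t$ path is the least $\varepsilon$ for which it is shortest under some $d$ with $|d_j-c_j|\le\varepsilon c_j$ for all $j$. For $\varepsilon<1$, rescaling turns these bounds into $c\le d\le\gamma c$, where $\gamma=(1+\varepsilon)/(1-\varepsilon)$.

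Let $\mathrm{dist}$ denote distance under $c$. For a path $Q$ from $s$, let $\pi(u)$ be the cost of its initial segment ending at $u$. The *stretch* of $Q$ is the least $\gamma\ge1$ such that

$$\pi(w)-\pi(u)\le\gamma\,\mathrm{dist}(u,w)\quad\text{whenever }u\text{ precedes }w\text{ on }Q.\tag{8.1}$$

If $Q$ is shortest under some $d$ with $c\le d\le\gamma c$, then so are its subpaths, and (8.1) follows.

Conversely, assume (8.1) for an $s$-$t$ path $Q$. Put $d=c$ on $Q$ and $d=\gamma c$ elsewhere. Split any $s$-$t$ path at the nodes of $Q$. A piece from $u$ to $w$ is either an arc of $Q$ or contains no arc of $Q$. In both cases its cost under $d$ is at least $\pi(w)-\pi(u)$. Summing over the pieces shows that $Q$ is shortest.

**Property 5.** *An $s$-$t$ path of stretch $\gamma$ has relative inverse distance $(\gamma-1)/(\gamma+1)$.*

With interval costs, it is NP-complete to decide whether a prescribed arc can lie on a shortest path (Lai and Orlin [2003]). We avoid this difficulty by prescribing only initial segments.

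Fix $\gamma\ge1$ and a simple path $A$ from $s$ to $v$. We wish to extend $A$ to an $s$-$t$ path of stretch at most $\gamma$. We may assume that $A$ itself satisfies (8.1), since otherwise no extension does. Give each node $w$ the *deadline*

$$\ell(w)=\min_{u\in A}\{\pi(u)+\gamma\,\mathrm{dist}(u,w)\}.$$

Regard costs as travel times. A walk that leaves $v$ at time $\pi(v)$ is *punctual* if it reaches each of its nodes by the deadline. Every extension of stretch at most $\gamma$ is punctual. Dijkstra's algorithm, with labels above the deadlines discarded, finds a shortest punctual walk $W$ to $t$ or shows that none exists.

We claim that $A$ followed by $W$ is a simple path of stretch at most $\gamma$. The walk $W$ has no cycle, since removing one would only make later arrivals earlier. It cannot return to $A$, since $\ell(u)\le\pi(u)\le\pi(v)$ for $u\in A$. The deadlines give (8.1) for $u\in A$ and $w\in W$.

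Suppose that (8.1) fails for two nodes $u,w$ of $W$. Replace the segment between them by a shortest $u$-$w$ path. For each node $z$ of this path, the triangle inequality and the failure of (8.1) give

$$\ell(z)\ge\ell(w)-\gamma\,\mathrm{dist}(z,w)\ge\pi(w)-\gamma\,\mathrm{dist}(z,w)>\pi(u)+\gamma\,\mathrm{dist}(u,z).$$

Since $\gamma\ge1$, the new segment meets its deadlines, and all later nodes are reached earlier than before. This contradicts the choice of $W$ and proves the claim.

Every stretch is a ratio of positive integers not exceeding $\Gamma$, so distinct stretches differ by at least $\Gamma^{-2}$. Bisection on $\gamma\in[1,\Gamma]$ therefore finds an extension of $A$ of least stretch after $O(1+\log\Gamma)$ tests.

We now use the partition of Yen [1971]. Maintain a collection of initial segments whose sets of extensions partition the paths not yet listed, beginning with the segment $(s)$. Store with each segment its best extension, and discard segments that have none. At each step, list the stored path $Q$ of least stretch. Replace its segment $A$ by all simple paths that follow $Q$ at least to the end of $A$ and then, before $t$, take one arc not on $Q$. There are at most $n$ new segments, and their extensions partition the extensions of $A$ other than $Q$. Together with Property 5, this gives our last result.

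**Theorem 8.** *In a directed network with positive integer costs, the $k$ simple $s$-$t$ paths of smallest relative inverse distance can be listed in order in time $k$ times a polynomial in the size of the input.*
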